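\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\def\rit{\mathbb{R}}
\def\class{\mathcal F_\nu}

\begin{document}
\title{Null step complexity of first-order convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated methods do not decrease the objective at every oracle call, and bundle methods set the unsuccessful calls aside as null steps. We determine how many such calls are needed in the worst case. Consider convex functions on $\rit^n$, $n\ge2$, with $\nu$-H\"older subgradients of constant $L$, $0\le\nu\le1$, and a minimizer within distance $R$ of the starting point. The best error that a deterministic algorithm can guarantee with $T$ calls, at most $m\le T$ of which fail to improve the best value found, is of order
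$LR^{1+\nu}T^{-\nu}(m+1)^{-(1+\nu)/2}e^{-\Theta(m/n)}$.
For smooth functions and $m\le n$ this is $LR^2/(T(m+1))$, so the possible gain over gradient descent is proportional to the number of null steps. In dimension at least of order $T^3\ln(2T)$, the lower bound extends to randomized algorithms, even if one counts only the calls whose value exceeds that of the preceding call. In that regime, every algorithm with Nesterov's rate goes uphill at a constant fraction of its steps on some function, and the same holds for exact proximal steps.
\end{abstract}

\section{Introduction}
We consider the minimization of a convex function $f:\rit^n\to\rit$ known through an \emph{oracle}, which returns $f(y)$ and some $g\in\partial f(y)$ at any test point $y$. We write $x^*$ for a minimizer and $f^*=f(x^*)$. An algorithm calls the oracle at the starting point $y^0=0$, and then at points $y^1,y^2,\ldots$ chosen in any way from the earlier answers. It may stop at any time. The call at $y^k$, $k\ge1$, is \emph{step} $k$. We say that it is
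\begin{itemize}
\item[$\cdot$] a \emph{null step} if $f(y^k)\ge\min_{i<k}f(y^i)$, and a \emph{serious step} otherwise,
\item[$\cdot$] an \emph{ascent step} if $f(y^k)>f(y^{k-1})$.
\end{itemize}
Every ascent step is null. For $0\le\nu\le1$, let $\class(L,R)$ be the class of convex functions that have a minimizer with $\|x^*\|\le R$ and satisfy
\begin{equation}\label{holder}
\|g-g'\|\le L\|x-x'\|^\nu\quad\text{for all }g\in\partial f(x),\ g'\in\partial f(x'),
\end{equation}
with the convention $0^0=1$. The values $\nu=0$ and $\nu=1$ give the nonsmooth Lipschitz case and the smooth case.

In \cite{Ouorou1,Ouorou2}, Ouorou applies the fast gradient method \cite{Nesterov1983} to the Moreau-Yosida regularization of $f$. The underlying scheme, which goes back to G\"uler \cite{Guler1992}, is
\begin{equation}\label{prox}
y^{k+1}=\arg\min_x\Big\{f(x)+\frac\mu2\|x-x^k\|^2\Big\},\qquad x^{k+1}=y^{k+1}+\alpha_k(y^{k+1}-y^k).
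\end{equation}
With Nesterov's coefficients $\alpha_k$, its error is $O(\mu R^2/k^2)$. The algorithms of \cite{Ouorou2} replace $f$ by a cutting-plane model and move the stability center $x^k$ after every oracle call, so that no step is ever rejected. This removes the test that detects unsuccessful calls. It leaves open whether a fast algorithm can avoid the unsuccessful calls themselves, or at least make them rare.

The known complexity results do not answer this. In large dimension the optimal error after $T$ calls is of order $LR^{1+\nu}T^{-(1+3\nu)/2}$ \cite{NY1983,NN1985,GN2015}, and accelerated level and proximal bundle methods attain it \cite{Lan2015,LinZhang2026}. These bounds treat all calls alike. Serious and null steps are counted separately in \cite{Kiwiel2000,DG2023,LiaoZheng2026}, but in upper bounds for particular algorithms. Fast gradient methods can be made monotone by rejecting trial points \cite{BT2009} or by exact line searches \cite{NGGD2021}, which does not limit the number of unsuccessful evaluations. The recent obstructions to acceleration in \cite{MaChen2026,MaZhang2026} concern gradient descent and the heavy-ball method with predetermined parameters. We know of no earlier lower bound on the trade-off between the two kinds of steps for arbitrary algorithms.

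In this paper we determine that trade-off. Throughout, $T\ge1$ and $0\le m\le T$ are integers, and $c,C$ are positive absolute constants whose values may change from line to line. Let $\mathcal E(T,m)$ be the best bound on $\min_kf(y^k)-f^*$ over $\class(L,R)$ among deterministic algorithms that make at most $T$ steps, at most $m$ of them null, on every function of the class. Put
\begin{equation}\label{psi}
\Psi(T,m)=\frac{LR^{1+\nu}}{T^\nu\,(m+1)^{(1+\nu)/2}}.
\end{equation}
Theorems~\ref{upper} and~\ref{lower-null} show that, for all $n\ge2$ and $0\le\nu\le1$,
\begin{equation}\label{main}
c\,e^{-Cm/n}\,\Psi(T,m)\le\mathcal E(T,m)\le C\,e^{-cm/n}\,\Psi(T,m).
\end{equation}
The classical rate is the case $m=T\le n$. For $\nu=1$ and $m\le n$, the error is that of gradient descent divided by $m+1$. For $\nu=0$ it does not depend on $T$, so additional serious steps are of no help in the worst case. Theorem~\ref{lower-ascent} strengthens the lower bound when $n\ge CT^3\ln(2T)$. It allows randomization, counts only ascent steps, and also covers the proximal step in \eqref{prox} with any rule for the centers.

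We use several ideas from earlier work. Our algorithm takes a gradient step when the gradient is large and makes a cut when it is small, which is the dichotomy behind linear coupling \cite{AZO2017}. Its trial points are convex combinations as in \cite{Lan2015}. The lower bounds use the coordinatewise bisection of \cite{NY1983}, local smoothing \cite{GN2015}, oracles that reveal a function on a ball \cite{Ball2020}, and random orthogonal directions \cite{WS2016,CDHS2020}. What is new in them is the construction of functions on which the algorithm has to pay for new information with null steps or ascent steps.

\section{Fast algorithm with few null steps}
By rescaling, we assume in this section that $L=R=1$, and we put $a=\nu/(1+\nu)\le1/2$.

A \emph{search rule} of length $M\ge1$ proposes points $z^1,\ldots,z^M$ one at a time, and receives a nonzero vector $g^i$ after proposing $z^i$. It has \emph{radius} $r$ if, for all vectors received and all $x^*$ with $\|x^*\|\le1$,
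\begin{equation}\label{search}
\langle g^i,z^i-x^*\rangle\le r\|g^i\|\quad\text{for at least one }i\le M.
\end{equation}
The next lemma is a form of the classical estimates for the subgradient and center of gravity methods. We prove it at the end of the section.

\begin{lemma}\label{search-lem}
Set $r_0=1$. For every $M\ge1$ there is a search rule of length $M$ and radius $r_M$, where for all $M\ge0$
\[
r_M\le\sqrt{2/(M+1)}\quad\text{and}\quad r_M\le C(M+1)^{-1/2}e^{-M/(4n)}.
\]
\end{lemma}

The algorithm works in stages $j=0,\ldots,J$, where $J$ is the largest integer with $2^{J+1}-1\le\lceil T/2\rceil$. Define
\[
\theta=2^{-J-2}m,\qquad M_j=\lfloor2^j\theta\rfloor,\qquad\omega_j=\max\{1,2^j\theta\},\qquad\Delta_j=5000\cdot2^{-j\nu}\omega_j^{-(1+\nu)/2}.
\]
We denote by $\hat x$ the best test point found and by $\hat g$ the subgradient returned there. Both are updated after every serious step. The algorithm stops if the oracle returns a zero subgradient.

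\begin{algorithm}\label{algo}\leavevmode
\begin{enumerate}
\item[0.] Call the oracle at $y^0$. Set $j=0$.
\item Set $M=M_j$, $\delta=2^{-j}\Delta_j$ and $\tau=\delta^{1-a}/(8r_M)$. If $\tau>1/2$, set $\tau=1$. If $M\ge1$, start a new search rule of length $M$.
\item While $\|\hat g\|>2\delta^a$, call the oracle at $\hat x-2\delta\hat g/\|\hat g\|^2$.
\item If $M$ vectors have been passed to the rule in this stage, the stage ends: stop if $j=J$, otherwise set $j=j+1$ and go to Step~1.
\item Let $z$ be the current point of the rule and $\hat f=f(\hat x)$. Call the oracle at $y=(1-\tau)\hat x+\tau z$ to get $f(y)$ and $g$. If $f(y)>\hat f-\delta$, pass $g$ to the rule. Go to Step~2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upper}
On every $f\in\class(L,R)$, Algorithm~\ref{algo} makes at most $T$ steps, at most $m$ of them null, and ends with
\[
f(\hat x)-f^*\le C\,e^{-cm/n}\,\Psi(T,m).
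\]
\end{theorem}

\begin{proof}
Convexity and \eqref{holder} give $f(x+u)\le f(x)+\langle g,u\rangle+\|u\|^{1+\nu}$ for $g\in\partial f(x)$. Since $(1-a)(1+\nu)=1$, it follows that for every $\delta>0$,
\begin{equation}\label{descent}
\|g\|\ge2\delta^a\quad\Longrightarrow\quad f\big(x-2\delta g/\|g\|^2\big)\le f(x)-\delta.
\end{equation}
In that case $\langle g,x-x^*\rangle\ge f(x)-f^*\ge\delta$. Expanding the square then shows that the step in \eqref{descent} does not increase the distance to $x^*$.

The function $f-\langle g,\cdot\rangle$ also satisfies \eqref{holder}, and it is minimal at $x$. Applying \eqref{descent} to it at a point $x'$ yields, for $g'\in\partial f(x')$,
\begin{equation}\label{coco}
\|g'-g\|\le2\big[f(x')-f(x)-\langle g,x'-x\rangle\big]^a.
\end{equation}
Indeed, otherwise \eqref{descent} could be used with some $\delta$ larger than the bracket.

Suppose that stage $j$ starts with $f(\hat x)-f^*\le\Delta_j$. Each of its steps either lowers the best value by at least $\delta$ or passes a vector to the rule. So the stage has at most $2^j+M_j$ steps, and at most $M_j$ of them are null. With $r=r_{M_j}$, we claim that it ends with
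\begin{equation}\label{stage}
f(\hat x)-f^*\le12\,r\delta^a.
\end{equation}

If $M_j=0$, only Step~2 has been used so far. Then $\|\hat x-x^*\|\le1$ and $f(\hat x)-f^*\le\|\hat g\|\le2\delta^a$.

If $M_j\ge1$, consider the execution of Step~4 at which \eqref{search} holds, with $\hat x$ the best point before that call. Let $\ell(x)=f(y)+\langle g,x-y\rangle$. Then
\[
\ell(z)\le\ell(x^*)+r\|g\|\le f^*+r\|g\|.
\]
Assume first that $\tau\le1/2$, and put $D=\hat f-\ell(\hat x)\ge0$. Since $\hat f-\delta<f(y)=(1-\tau)\ell(\hat x)+\tau\ell(z)$, we have
\[
(1-\tau)D+\tau(\hat f-f^*)\le\delta+\tau r\|g\|.
\]
By Step~2 and \eqref{coco}, $\|g\|\le2\delta^a+2D^a$. Hence
\[
\tau r\|g\|\le\tfrac14(\delta+\delta^{1-a}D^a)\le\tfrac14(2\delta+D).
\]
Therefore $\tau(\hat f-f^*)\le3\delta/2$, which gives \eqref{stage}.

If instead $\tau=1$, then $y=z$ and $4r<\delta^{1-a}$. Applying \eqref{coco} to $x^*$ and $z$, we get $f(z)-f^*\le2r(f(z)-f^*)^a$. Thus $f(z)-f^*\le(2r)^{1/(1-a)}\le2r\delta^a$, and the claim is proved.

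We have $\delta^a\le\sqrt{5000}\cdot2^{-j\nu}\omega_j^{-\nu/2}$ and $r\le\sqrt{2/\omega_j}$. So the right-hand side of \eqref{stage} is at most $\Delta_j/4\le\Delta_{j+1}$. Moreover $2^J>T/8$, so that $\theta<2$ and $f(y^0)-f^*\le1\le\Delta_0$. By induction, every stage starts as we supposed.

There are at most $\sum_jM_j\le\lfloor m/2\rfloor$ null steps, and at most $\lceil T/2\rceil+\lfloor m/2\rfloor\le T$ steps in all. Finally, $M_J=\lfloor m/4\rfloor$ and $\omega_J\ge(m+1)/5$. The estimate follows from \eqref{stage} with $j=J$ and the second bound of Lemma~\ref{search-lem}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{search-lem}]
Take $r=M^{-1/2}$, $z^1=0$ and $z^{i+1}=z^i-rg^i/\|g^i\|$. If \eqref{search} fails, each of the $M$ updates lowers $\|z^i-x^*\|^2$ by more than $1/M$, which is impossible.

For $M\ge2n$ we have a second rule. Let $\gamma$ be the centered Gaussian measure with covariance $I/n$, and let $K_0=\rit^n$. Take for $z^i$ the barycenter of $\gamma$ restricted to $K_{i-1}$, and set
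\[
K_i=\{x\in K_{i-1}:\langle g^i,x-z^i\rangle\le0\}.
\]
A halfspace containing the barycenter of a log-concave probability measure has mass at least $1/e$ \cite{LV2007}. Hence $\gamma(K_M)\le(1-1/e)^M$.

Let $t=e^{1/2-2M/(5n)}\le1$ and $r=2t/\sqrt n$. If \eqref{search} fails, then $K_M\supset x^*+tP$, where
\[
P=\{x:|\langle g^i,x\rangle|\le2\|g^i\|/\sqrt n,\ i\le M\}.
\]
The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \cite{Sidak1967}, so $\gamma(P)\ge0.95^M$. Averaging the density over $x^*\pm x$ and then changing variables, we get
\[
\gamma(x^*+tP)\ge e^{-n/2}\gamma(tP)\ge e^{-n/2}t^n\gamma(P)\ge(0.95\,e^{-2/5})^M>(1-1/e)^M,
\]
a contradiction. Choosing the rule with the smaller radius gives both bounds.
\end{proof}

\section{Lower bound for null steps}
The estimate of Theorem~\ref{upper} cannot be improved, apart from the values of its two constants.

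\begin{theorem}\label{lower-null}
Let $n\ge2$. For every deterministic algorithm there is $f\in\class(L,R)$ on which either more than $m$ of the first $T$ steps are null, or
\[
f(y^k)-f^*\ge c\,e^{-Cm/n}\,\Psi(T,m)\quad\text{for all }k\le T.
\]
\end{theorem}

Both of our lower bounds are proved for a stronger oracle. The \emph{ball oracle} for a function $h$ returns, at $y$, the restriction of $h$ to the closed unit ball centered at $y$. Let $h$ be convex and $4$-Lipschitz, with a minimizer of norm at most $\rho$. Let
\[
F(x)=\min_z\{h(z)+2\|z-x\|^2\}
\]
be its Moreau-Yosida regularization, and let $p(x)$ attain the minimum. Then $F$ has the same minimizers and minimal value as $h$, and $\nabla F(x)=4(x-p(x))\in\partial h(p(x))$. Hence $\|p(x)-x\|\le1$. One call to the ball oracle at $x$ therefore determines $F(x)$, $\nabla F(x)$, $p(x)$ and $h(p(x))$. We also have
\begin{equation}\label{sandwich}
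h-2\le F\le h,\qquad h-4\le h\circ p\le h,
\end{equation}
and $\|\nabla F(x)-\nabla F(x')\|\le\min\{8,4\|x-x'\|\}\le8\|x-x'\|^\nu$. Consequently
\begin{equation}\label{scale}
f(x)=\frac{LR^{1+\nu}}{8\rho^{1+\nu}}\,F(\rho x/R)
\end{equation}
belongs to $\class(L,R)$. For a fixed $\rho$, any algorithm for this class thus defines an algorithm for $h$ with the ball oracle.

The function $q$ in the next lemma is needed only for Corollary~\ref{strong}.

\begin{lemma}\label{null-lem}
Let $d,J\ge1$ be integers with $d<n$, and put $\eta=15^{1-J}$ and $\rho=500T\sqrt{d+1}/\eta$. Let $q\ge0$ be a function on $\rit^n$ with $q(0)=0$. For every deterministic algorithm with the ball oracle there is a convex $4$-Lipschitz function $h$ with the following properties. We have $h(0)=0$, and $\min h=-100T$ is attained at a point of norm at most $\rho$. Moreover, $H=h+q$ satisfies one of:
\begin{enumerate}
\item[(a)] $H(y^k)\ge\min_{i<k}H(y^i)+8$ for at least $Jd$ steps $k\le T$;
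\item[(b)] $H(y^k)\ge-24T$ for all $k\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=(x_0,\ldots,x_{n-1})$. We first describe a bisection on the ratios $x_i/x_0$, $1\le i\le d$. It keeps numbers $w_1,\ldots,w_d$, initially zero, and a list of convex functions called \emph{terms}. It runs in rounds $j=0,\ldots,J-1$. At the start of round $j$, the list receives the $d$ \emph{open} terms
\[
3^{-j}\big(|x_i-w_ix_0|+5^{-j}x_0\big),\qquad i=1,\ldots,d.
\]
To \emph{close} the $i$th open term at a point $y$ with $y_0>0$, choose $\xi=\pm1$ with $\xi(y_i-w_iy_0)\ge0$ and replace $w_i$ by $w_i-2\xi5^{-j}$. Then replace the term by
\[
3^{-j}\big(|x_i-w_ix_0|-5^{-j}x_0\big),
\]
formed with the new $w_i$. A closed term stays in the list unchanged. The round ends when its $d$ terms are closed. Let $\Phi$ be the maximum of the terms in the list. We need three facts.
\begin{enumerate}
\item[(i)] On $\{x_0>0\}$, the function $\Phi$ never increases, and $\Phi\ge\eta x_0$ as long as fewer than $Jd$ terms are closed. Indeed, an open term of round $j$ is at least $15^{-j}x_0$. A closed term is at most the term it replaces, with equality at $y$. The $i$th open term of round $j+1$ is at most $\frac13\phi+\frac23\,15^{-j}x_0$, where $\phi$ is the $i$th closed term of round $j$.
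\item[(ii)] Since $|w_i|\le5/2$, every term is $4$-Lipschitz, and on $\{x_0\le0\}$ it is at most $\max_{1\le i\le d}|x_i|-\frac72x_0$.
\item[(iii)] After round $j$, each $w_i$ moves by at most $5^{-j}/2$ in total. So at any time, every closed term is at most $-\eta/2$ at the point $w=(1,w_1,\ldots,w_d,0,\ldots,0)$.
\end{enumerate}

We now answer the call at $y^k$ with a function $h_k$, starting from
\[
h_0(x)=\max\Big\{-100T,\ -\eta x_0,\ \max_{1\le i\le d}|x_i|-\tfrac72x_0\Big\}.
\]
For $k\ge1$, let $\Phi_k$ be the function $\Phi$ before step $k$, and put
\[
\beta_k=\min_{i<k}\,\{h_i(y^i)+q(y^i)\}\le0.
\]
Call step $k$ \emph{blocked} if $y^k_0>0$ and $\Phi_k(y^k)+q(y^k)\ge16k+8$. If it is not blocked, set $h_k=h_{k-1}$. If it is blocked, take a term attaining $\Phi_k(y^k)$, and close it at $y^k$ if it is open. Calling the resulting term $\phi_k$, set
\[
h_k=\max\{h_{k-1},\ \phi_k+\beta_k-16k\}.
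\]
The construction ends after step $T$, after the $Jd$th blocked step, or when the algorithm stops. Let $h$ be the last function built.

We check that all answers are correct for $h$. Let $\psi=\phi_l+\beta_l-16l$ be added at a step $l>k$. There are three cases.
\begin{itemize}
\item[$\cdot$] If $y^k_0\le0$, then $\psi(y^k)\le h_0(y^k)-16$ by (ii).
\item[$\cdot$] If step $k$ is blocked, then by (i), $\psi(y^k)\le\Phi_k(y^k)+\beta_k-16l\le h_k(y^k)-16$.
\item[$\cdot$] Otherwise, by (i), $\phi_l(y^k)<16k+8-q(y^k)$. Since $\beta_l\le h_k(y^k)+q(y^k)$, we get $\psi(y^k)\le h_k(y^k)-8$.
\end{itemize}
As $\psi-h_k$ is $8$-Lipschitz, $\psi\le h_k$ on the unit ball around $y^k$. So $h=h_k$ on that ball.

At a blocked step, $H(y^k)\ge\beta_k+8$. At any other test point, either $y^k_0\le0$ and $H(y^k)\ge0$, or
\[
H(y^k)\ge-\eta y^k_0\ge-\Phi_k(y^k)>-16k-8\ge-24T.
\]
Thus (a) holds if there are $Jd$ blocked steps, and otherwise (b) holds by induction on $k$. Finally, (iii) shows that $h=-100T$ at $x^*=(200T/\eta)w$, and $\|x^*\|\le\rho$.
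\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower-null}]
Apply Lemma~\ref{null-lem} with $q=0$, $d=\min\{n-1,m+1\}$ and $J=\lceil(m+1)/d\rceil$. Then $J-1\le2m/n$, so
\[
\rho\le500T\sqrt{m+2}\cdot15^{2m/n}.
\]
By \eqref{sandwich}, in case (a) there are at least $m+1$ null steps for $F$. In case (b), every test point has $F(y^k)-\min F\ge74T$. The scaling \eqref{scale} gives the result.
\end{proof}

For strongly convex functions, the product of the two counts must reach the condition number.

\begin{corollary}\label{strong}
Let $n\ge m+2$. Consider the $\sigma$-strongly convex functions with $L$-Lipschitz gradient and $f(y^0)-f^*\le\Delta$, where $\sigma,L,\Delta$ are known and $\kappa=L/\sigma\ge2$. A deterministic algorithm that guarantees error $\Delta/2$ with at most $T$ steps, at most $m$ of them null, exists if $T(m+1)\ge C\kappa$. No such algorithm exists if $T(m+1)\le c\kappa$.
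\end{corollary}

\begin{proof}
For the first part, use Theorem~\ref{upper} with $\nu=1$ and $R^2=2\Delta/\sigma$.

For the second, rescale so that $\sigma=4/(\kappa-1)$, $L=4+\sigma$ and $\Delta=100T$. Apply Lemma~\ref{null-lem} with $J=1$, $d=m+1$ and $q=\frac\sigma2\|\cdot\|^2$, and let $f=F+q$. This function is in the class. For small $c$ we have $\sigma\rho^2\le40T$, so $f^*\le-80T$. Case (a) gives $m+1$ null steps. Case (b) gives $f(y^k)-f^*\ge54T>\Delta/2$ for all $k\le T$.
\end{proof}

\section{Lower bound for ascent steps}
An algorithm can make many null steps and few ascent steps. It may jump once to a high value and then explore along a long sequence of decreasing values. The next result shows that in large dimension neither this device nor randomization improves the trade-off. A randomized algorithm is a deterministic one that also depends, measurably, on a random seed.

\begin{theorem}\label{lower-ascent}
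Let $n\ge CT^3\ln(2T)$.
\begin{enumerate}
\item[(a)] For every randomized algorithm there is $f\in\class(L,R)$ such that, with probability at least $0.99$, either
\[
f(y^k)\ge f(y^{k-1})+c\,\Psi(T,m)/T
\]
for more than $m$ steps $k\le T$, or $f(y^k)-f^*\ge c\,\Psi(T,m)$ for all $k\le T$.
\item[(b)] Fix $\mu>0$. Consider a randomized algorithm that chooses centers $x^0=0,x^1,\ldots,x^T$ in any way, and receives for each $x^k$ its exact proximal point $y^{k+1}$, as in \eqref{prox}, and the value $f(y^{k+1})$. There is a convex Lipschitz $f$ with $\|x^*\|\le R$ such that, with probability at least $0.99$, either $f(y^{k+1})>f(y^k)$ for more than $m$ indices $1\le k\le T$, or
\[
f(y^k)-f^*\ge\frac{c\,\mu R^2}{T(m+1)}\quad\text{for }1\le k\le T+1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function is a chain of blocks. Each block is a downward slope that meets an upward slope at a random distance, and the algorithm has to find the second slope before it can continue. Short moves take many steps to reach it. Long moves overshoot and cause an ascent with constant probability.

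We may assume that the algorithm never stops, since repeating a point creates no ascent.

\medskip\noindent\emph{The function.} Put
\[
N=\lceil T/(m+1)\rceil,\quad\Lambda=100N,\quad M=200(m+1),\quad B=4\Lambda M,\quad\rho=B\sqrt{5M}.
\]
Since $T\le N(m+1)\le2T$, the number $B$ is of order $T$ and $\rho$ is of order $T\sqrt{m+1}$. Let $e_1,\ldots,e_{2M}$ be a uniformly random orthonormal family. Let $t_1,\ldots,t_M$ be uniform on $[0,2\Lambda]$, independent of each other, of the family and of the seed. With $b_j=2\Lambda(j-1)$, define
\[
\pi_{2j-1}(x)=-b_j,\qquad\pi_{2j}(x)=-b_j-t_j+\langle e_{2j-1},x\rangle,\qquad\ell_i(x)=\pi_i(x)-\langle e_i,x\rangle,
\]
and
\[
h_0(x)=\max\{-B,\ 2\|x\|-3\rho\},\qquad h_i=\max\{h_{i-1},\ell_i\},\qquad h=h_{2M}.
\]
Block $j$ consists of the pieces $\ell_{2j-1}$ and $\ell_{2j}$. The function $h$ is convex and $2$-Lipschitz. Its minimum $-B$ is attained at $B\sum_j(e_{2j-1}+2e_{2j})$, which has norm $\rho$.

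Consider an algorithm with the ball oracle for $h$, and call step $k$ a \emph{jump} if $h(y^k)\ge h(y^{k-1})+8$. We shall prove that, with probability at least $0.99$,
\begin{equation}\label{alt}
\text{more than $m$ steps $k\le T$ are jumps,}\quad\text{or}\quad h(y^k)\ge-B/2\ \text{ for all }k\le T.
\end{equation}

\medskip\noindent\emph{A simulated run.} Keep a counter $i$ of revealed pieces, initially $0$. At a test point $y$, increase $i$ by one as long as
\begin{equation}\label{reveal}
i<2M\quad\text{and}\quad\pi_{i+1}(y)\ge h_i(y)-10.
\end{equation}
Then answer with the restriction of $h_i$. From now on, $y^k$ refers to this simulated run.

Suppose that the loop ends with $i<2M$. If $i=2j-2$, then $h_i(y)>-b_j+10$. If $i=2j-1$, then
\[
2h_i(y)>\ell_{2j-1}(y)+\pi_{2j}(y)+10,\quad\text{so}\quad h_i(y)>-b_j-\Lambda+5.
\]
In both cases $h(y)\ge-B/2$. So the second alternative in \eqref{alt} holds unless all pieces are revealed by step $T$.

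Let $\mathcal G$ be the event that $|\langle e_l,y^k\rangle|\le1$ whenever $k\le T$, $\|y^k\|\le10\rho$, and piece $l$ was not revealed before the call at $y^k$. Fix the seed and the $t_j$. The event that exactly $i$ pieces are revealed before this call depends only on $e_1,\ldots,e_i$, and on that event so does $y^k$. Given these vectors, each later $e_l$ is uniform on the unit sphere of their orthogonal complement. The standard bound on spherical caps and a union bound give
\[
\mathbb P(\mathcal G^c)\le4M(T+1)\exp\Big(-\frac{n-2M}{200\rho^2}\Big)\le\frac1{200},
\]
by the assumption on $n$.

On $\mathcal G$, the simulated answers are correct for $h$. To see this, it suffices to check that after each call every unrevealed piece satisfies $\ell_l(y)\le h_i(y)-4$.
\begin{itemize}
\item[$\cdot$] If $\|y\|>10\rho$, then $h_0(y)>\sqrt2\|y\|+10$, while all $\ell_l(y)$ and $\pi_l(y)$ are at most $\sqrt2\|y\|$. In particular, such a call reveals no piece.
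\item[$\cdot$] If $\|y\|\le10\rho$ and $i=2j-2$, all unrevealed pieces are at most $-b_j+2$ at $y$.
\item[$\cdot$] If $\|y\|\le10\rho$ and $i=2j-1$, then $\ell_{2j}(y)\le\pi_{2j}(y)+1<h_i(y)-9$, and the later pieces are at most $-b_j-2\Lambda+2$ at $y$.
\end{itemize}
The lower bounds on $h_i(y)$ found above complete the check.

\medskip\noindent\emph{One block.} Let pieces $2j-1$ and $2j$ be revealed at the calls $k_j$ and $k_j'\ge k_j$. Put
\[
u_k=\langle e_{2j-1},y^k\rangle,\qquad d_k=-b_j-h_{2j-1}(y^k)\le u_k.
\]
By \eqref{reveal}, $k_j'$ is the first $k\ge k_j$ with $t_j\le u_k+d_k+10$. Call block $j$ \emph{cheap} if all of the following hold:
\begin{enumerate}
\item[(i)] $k_j'\le\min\{T,k_j+N\}$ and $|u_{k_j}|\le1$;
\item[(ii)] $d_k\ge d_{k-1}-8$ for $k_j<k\le k_j'$;
\item[(iii)] $k_j'=k_j$ or $t_j\ge u_{k_j'}+d_{k_j'-1}-9$.
\end{enumerate}
On $\mathcal G$, a block with $k_j'\le\min\{T,k_j+N\}$ and no jump in $(k_j,k_j']$ is cheap. Indeed, $\mathcal G$ gives $|u_{k_j}|\le1$. For $k$ in this interval, $h(y^{k-1})=-b_j-d_{k-1}$ and $h(y^k)\ge-b_j-d_k$, which gives (ii). For $k=k_j'$ we also have $h(y^k)\ge\ell_{2j}(y^k)\ge-b_j-t_j+u_k-1$, which gives (iii).

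Now condition on the seed, on all the $e_l$, and on $t_1,\ldots,t_{j-1}$. This determines the run up to $y^{k_j}$, and it determines which earlier blocks are cheap. We claim that block $j$ is cheap with conditional probability at most $3/4$. We may assume that $k_j\le T$ and $|u_{k_j}|\le1$. Then $-10\le d_{k_j}\le1$ by \eqref{reveal}.

Consider the run in which piece $2j$ is never revealed. It does not depend on $t_j$, and it has the same test points as the simulated run up to and including $y^{k_j'}$. So we may compute $u_k$ and $d_k$ from it. Let $k^*\le k_j+N$ be the largest index such that $d_k\ge d_{k-1}-8$ for $k_j<k\le k^*$. If the block is cheap, then $t_j\le12$, or
\[
t_j\in I_k=[u_k+d_{k-1}-9,\ u_k+d_k+10]\cap[0,2\Lambda]\quad\text{for some }k\in(k_j,k^*].
\]
Put $\bar d_k=\min\{d_k,\Lambda\}$. The number $\bar d_k-\bar d_{k-1}+19$ is positive, and it bounds the length of $I_k$. This is clear if $d_k\le\Lambda$. If $d_k>\Lambda$, then $u_k>\Lambda$, and $I_k\subset[\Lambda+\bar d_{k-1}-9,\,2\Lambda]$. These bounds telescope, so the values of $t_j$ that make the block cheap have measure at most
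\[
12+(\Lambda+10)+19N\le141N<\tfrac34\cdot2\Lambda.
\]
This proves the claim.

\medskip\noindent\emph{All blocks.} The number of cheap blocks is thus stochastically dominated by a binomial variable with parameters $M$ and $3/4$. By Hoeffding's inequality, it is at least $0.99M$ with probability at most $\exp(-2\cdot0.24^2M)<1/200$.

Suppose that $\mathcal G$ holds and \eqref{alt} fails. Then all pieces are revealed by step $T$. The intervals $(k_j,k_j']$ are disjoint. At most $m$ of them contain a jump, and at most $T/N\le m+1$ are longer than $N$. So at least $M-2m-1\ge0.99M$ blocks are cheap. Hence $\mathcal G$ and \eqref{alt} hold together with probability at least $0.99$, and then the simulated run is the true run. By Fubini's theorem, there is a fixed $h$ for which \eqref{alt} holds with probability at least $0.99$ over the seed.

By \eqref{sandwich}, a jump raises both $F$ and $h\circ p$ by at least $4$. In the second alternative, both stay at least $B/2-4$ above $\min h$. Part (a) follows from \eqref{scale}, where the factor in front of $F$ is of order $\Psi(T,m)/T$. For part (b), take $f(x)=\frac{\mu R^2}{4\rho^2}h(\rho x/R)$, and let the rescaled centers be the test points of the ball oracle.
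\end{proof}

We add some comments on these results.
\begin{enumerate}
\item Suppose that a deterministic algorithm guarantees error $ALR^{1+\nu}T^{-(1+3\nu)/2}$ after $T$ steps, with $A\ge1$, in the dimension of Theorem~\ref{lower-ascent}. Then on some function it makes at least $cA^{-2/(1+\nu)}T-1$ ascent steps. For smooth functions, a rate $T^{-s}$ with $1<s\le2$ requires a number of ascent steps of order $T^{s-1}$. Theorem~\ref{upper} shows that this many suffice. The ascents in Theorem~\ref{lower-ascent}(a) have size at least of order $\Psi(T,m)/T$, the error bound divided by the number of steps.
\item Part (b) applies to \eqref{prox} with Nesterov's or G\"uler's momentum, and to any other choice of centers. In large dimension, an estimate $O(\mu R^2/k^2)$ forces $f(y^k)$ to increase at a constant fraction of the steps on some function. Part (a) applies to the three algorithms of \cite{Ouorou2}, on any feasible set containing the ball of radius $R$, whatever their parameters and lower models.
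\item In a classical bundle method, a step is accepted by a descent test, which differs from our definition. However, an accepted step that follows an accepted step is not an ascent. So the number of ascent steps is at most twice the number of rejected steps, and Theorem~\ref{lower-ascent} bounds the latter from below for every descent test.
\item Allowing the algorithm to return a point that it has not tested changes only the constants. One more call at that point adds one to $T$ and at most one to $m$.
\end{enumerate}

\section{Concluding remarks}
We have determined the worst-case error of deterministic first-order algorithms in terms of the number of oracle calls, the number of null steps and the dimension $n\ge2$, up to the absolute constants in \eqref{main}. A descent test can be dropped, as in \cite{Ouorou2}, but in the worst case the improvement over gradient descent is limited by the number of unsuccessful calls.

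Algorithm~\ref{algo} is meant to establish the bound. It needs $\nu$, $L$ and $R$, its second search rule is expensive, and we have not tested it numerically. It would be useful to have a bundle method with the same trade-off that does not need these parameters. We do not know whether Theorem~\ref{lower-ascent} remains true in dimension of order $m$, as Theorem~\ref{lower-null} does. Corollary~\ref{strong} concerns a single halving of the error, and the optimal trade-off over many halvings is also open.

\end{document}
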